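\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Oe}{\Omega^{ext}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title{Mean square convergence of a sweeping algorithm for the acoustic single layer equation, uniformly in the wave number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An iterative method without a coarse grid is constructed for sound-soft scattering by a Lipschitz obstacle in dimension $d=2$ or $3$. The single layer matrix is split into a short range part and a fixed number of triangular matrices, which are regularized with a parameter $\delta$. For fixed $\delta$ the iteration contracts at a rate independent of the wave number $\kappa\ge1$ and of the mesh size $h\le 1/\kappa$. If $\kappa h\le\delta^2$, then $O(\delta^{-4}\log(1/\delta))$ steps give the far field of the original problem with mean square error $O(\delta)$. The mean is taken over all directions and over any unit interval of wave numbers. Trapping and interior eigenvalues are allowed. The mean over wave numbers is not needed for star-shaped obstacles, nor, at the price of an unspecified rate in $\delta$, for polygons and polyhedra. For fixed $\delta$, on quasi-uniform meshes and leaving quadrature aside, the work per incident wave is $O(\kappa^{d-1+s})$ for every $s>0$.
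\end{abstract}

\section{Introduction}\label{sec:intro}

The wave scattered by a sound-soft obstacle in $\R^d$ is determined by a density on the boundary. At wave number $\kappa$ this density can be represented with about $\kappa^{d-1}$ unknowns. The resulting matrices are dense, but fast summation \cite{R90,EY07} applies them in almost linear time. The cost is then decided by the number of iterations, and one would like this number to stay bounded as $\kappa$ grows.

For the single layer equation on a polygon, Gemmrich, Gopalakrishnan and Nigam \cite{GGN} proved that the multigrid algorithm of \cite{BLP94} converges at a rate independent of the number of levels. Their theorem concerns a fixed, non-resonant wave number and needs a sufficiently fine coarsest mesh. They name wave-number explicit bounds as a direction for further work, and their experiments indicate that the coarsest mesh must resolve the wave. At high frequency the coarse problem is therefore about as hard as the original one.

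Both ends of the spectrum cause trouble. Waves that travel along a flat part of the boundary make the norm of the scaled operator grow like $\kappa^{1/2}$ \cite{CGLL09}. The inverse fails to exist at the interior eigenvalues, and trapping can make it very large at other wave numbers too.

The available theory reflects this. For the combined field equation on smooth, strictly convex obstacles, $O(\kappa^{1/3})$ GMRES steps suffice \cite{GMS19}. Bounds on the iteration count under strong trapping, which also grow with $\kappa$, are given in \cite{MGSS22}. Square root preconditioners \cite{AD07,AA21} perform very well, but we know of no published bound for them that is uniform in $\kappa$ on general obstacles. Outside a set of wave numbers of small measure, the exterior resolvent \cite{LSW21} and the inverse of the single layer operator \cite{CS26} are polynomially bounded in $\kappa$. Under trapping, the standard second kind Galerkin methods can even need an unbounded number of points per wavelength for the worst data \cite{GRS}.

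In this paper we show that these difficulties disappear if accuracy is measured in the mean square. We give an algorithm for which the number of points per wavelength and the number of iterations depend only on the tolerance and on the Lipschitz character of the obstacle. The error is that of the far field, averaged over directions and over a unit interval of wave numbers (Theorem~\ref{thm:main}). The obstacle may trap rays, and it may have corners or roughness on the scale of the wavelength. For star-shaped obstacles, and for each fixed polygon or polyhedron, a bounded number of iterations suffices at every wave number, resonant ones included (Theorems~\ref{thm:main} and~\ref{thm:poly}). The total work is almost linear in the number of unknowns (Theorem~\ref{thm:cost}). We know of no earlier method with a frequency independent iteration bound on such a class of obstacles.

The algorithm rests on one observation. The long range part of the single layer matrix is a finite sum of triangular matrices with nonnegative Hermitian part, one for each cone of directions. Each of them can be replaced by its Yosida approximation at the cost of one forward substitution, and this removes the growth of the norm. A small shift bounds the inverse. Both changes affect only waves that stay near the boundary for a long time, and such waves form a small fraction of all incident waves.

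Several ideas are borrowed. Sweeps along the direction of propagation are familiar from rough surface scattering \cite{HDS96,KB96} and from volume preconditioners \cite{EY11}, and so is the use of absorption \cite{GGS15}. The link between sojourn times and the density of states goes back to \cite{S60}. The use of Rellich's identity at a slightly complex wave number follows \cite{S14,BSW16}. The main analytic tool is the weak type estimate for triangular truncation \cite{GK69}.

The result has limitations. We make no claim for an individual incident direction or for the error in the density. The powers of the tolerance in our bounds are large and we have not tried to optimize them. No numerical experiments are reported.

We now state the problem. Let $d\in\{2,3\}$, let $B_R$ be the ball of radius $R$ about the origin, and let $\Sp=\partial B_1$. Let $\Omega$ be a Lipschitz open set with closure in $B_1$, boundary $\Gamma$ and connected exterior $\Oe$. The normal $n$ points into $\Oe$, and $\kappa\ge1$. For $\omega\in\Sp$ put $e_\omega(x)=e^{i\kappa\omega\cdot x}$. The total field $u_\omega$ satisfies
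\[
\Delta u_\omega+\kappa^2u_\omega=0\ \text{ in }\Oe,\qquad u_\omega=0\ \text{ on }\Gamma,\qquad u_\omega-e_\omega\ \text{ outgoing}.
\]
Let $\Phi_\kappa$ be the outgoing fundamental solution. By Green's formula, the density $\sigma_\omega=i\kappa^{-1}\partial_nu_\omega\in L^2(\Gamma)$ solves the scaled single layer equation
\begin{equation}\label{eq:sl}
A\sigma_\omega=e_\omega,\qquad A\sigma(x):=-i\kappa\int_\Gamma\Phi_\kappa(x-y)\sigma(y)\,ds_y ,
\end{equation}
whether or not $A$ is injective. At $x=\rho\theta$ with $\rho\to\infty$, the scattered wave behaves like $\rho^{(1-d)/2}e^{i\kappa\rho}u^\infty(\theta,\omega)$, where
\[
u^\infty(\theta,\omega)=\gamma\int_\Gamma e^{-i\kappa\theta\cdot y}\sigma_\omega(y)\,ds_y,\qquad |\gamma|^2=\frac{\kappa^{d-1}}{4(2\pi)^{d-1}} .
\]
Here $\gamma=ie^{i\pi/4}(\kappa/8\pi)^{1/2}$ for $d=2$ and $\gamma=i\kappa/4\pi$ for $d=3$. The integral of $|u^\infty|^2$ over $\theta$ is the scattering cross section. Its natural scale is the size of the shadow, independently of $\kappa$. If $u^\infty_m$ is the far field computed in $m$ steps, our measure of error is
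\[
\Err(\kappa)=\int_\Sp\int_\Sp|u^\infty(\theta,\omega)-u^\infty_m(\theta,\omega)|^2\,d\theta\,d\omega .
\]
Unless stated otherwise, constants depend only on $d$ and the Lipschitz character of $\Gamma$. Unmarked norms are $L^2$ norms or the induced operator norms. We write $s_1\ge s_2\ge\dots$ for singular values, $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm and $\|\cdot\|_1$ for the trace norm.

Section~\ref{sec:alg} describes the algorithm and the splitting behind it. Section~\ref{sec:conv} contains the convergence analysis for Lipschitz obstacles. Section~\ref{sec:perf} treats polygons and polyhedra and counts the operations.

\section{A sweeping algorithm}\label{sec:alg}

Let $\Gamma$ be partitioned into elements of positive measure and diameter at most $h\le1/\kappa$, and mark one point in each element. Let $\M$ be the space of piecewise constants and $\Pi$ the $L^2(\Gamma)$-orthogonal projection onto $\M$. Operators on $\M$ are identified with their matrices in the basis of normalized indicator functions. Poincar\'e's inequality on patches of size $h$, interpolation and the trace theorem give
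\begin{equation}\label{eq:approx}
\|(I-\Pi)v\|\le Ch\|v\|_{H^1(\Gamma)},\qquad \|(I-\Pi)v\|\le Ch^{1/2}\|v\|_{H^1(\R^d)} .
\end{equation}

The algorithm uses a partition of unity $\sum_{j=1}^J\varphi_j^2=1$ on $\Sp$ and a splitting
\begin{equation}\label{eq:split}
\Pi A\Pi=W+A_1+\dots+A_J ,
\end{equation}
both defined below. The number $J$ depends only on $d$, and each $A_j$ is triangular for a suitable ordering of the elements.

\begin{algorithm}\label{alg:1}
Let $0<\delta\le1/2$, $\beta=\delta^3$ and $\alpha>0$. Given $\omega\in\Sp$, set $f_j=\varphi_j(\omega)^2\,\Pi e_\omega$ and $\sigma^0=0$. For $k=0,1,\dots,m$ compute
\begin{align*}
\sigma^k_j&=(I+\beta A_j)^{-1}(\sigma^k+\beta f_j),\qquad j=1,\dots,J,\\
\sigma^{k+1}&=\sigma^k-\alpha\Big((W+\delta)\sigma^k+\beta^{-1}\sum_j(\sigma^k-\sigma^k_j)\Big).
\end{align*}
Return $u^\infty_m(\theta,\omega)=\gamma\sum_j\varphi_j(\theta)^2\int_\Gamma e^{-i\kappa\theta\cdot y}\sigma_j^m(y)\,ds_y$.
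\end{algorithm}

One step consists of $J$ forward substitutions and one product with $W$. It is a Richardson step for
\begin{equation}\label{eq:reg}
A_\delta\sigma=\sum_j(I+\beta A_j)^{-1}f_j,\qquad A_\delta:=W+\delta+\sum_jA_j(I+\beta A_j)^{-1}.
\end{equation}
For $\delta=0$, this is the Galerkin discretization of \eqref{eq:sl}.

\subsection{Cones of directions}

Every unit vector has positive coordinates in some orthonormal frame. By compactness we can fix $J$ frames and real functions $\varphi_j\in C^\infty(\Sp)$ with $\sum\varphi_j^2=1$, such that $\varphi_j$ is supported in the open positive orthant $O_j$ of the $j$th frame. Let $\nu_j$ be the unit diagonal of $O_j$. Let $K_j\subset O_j\cup\{0\}$ be a closed cone that contains the support of $\varphi_j$ in its interior. Put
\[
g_j(x)=\frac1{4(2\pi)^{d-1}}\int_\Sp\varphi_j(\omega)^2e^{i\omega\cdot x}\,d\omega .
\]
Then $\sum g_j=\im\Phi_1$. By non-stationary phase, $g_j$ and its derivatives decrease faster than any power of $|x|$ outside $K_j\cup(-K_j)$. Fix a smooth function $\vartheta$ on $\R$ with $\vartheta(t)=0$ for $t\le-1$ and $\vartheta(t)=1$ for $t\ge1$.

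\begin{lemma}\label{lem:kernel}
We have
\[
-i\Phi_1(x)=r(x)+2\sum_j\vartheta(\nu_j\cdot x)g_j(x),
\]
where $|\hat r(\xi)|\le C(1+|\xi|^2)^{-1}$, and $|r(x)|\le C_l|x|^{-l}$ for $|x|\ge1$ and every $l$.
\end{lemma}

\begin{proof}
Fix $j$ and take $\nu_j$ as the last coordinate axis. Write $\xi=(\xi',\xi_d)$, $\zeta=(1-|\xi'|^2)^{1/2}$ and $a(\xi')=\varphi_j(\xi',\zeta)^2$. The function $a$ is smooth with compact support in $|\xi'|<1$. The Fourier transform of $g_j$ in $x'$ is $ae^{i\zeta x_d}/(4\zeta)$. Let $b$ be the Fourier transform of $\vartheta'$, so that $b(0)=1$. The full transform of $2\vartheta g_j$ is
\[
\frac{a(\xi')\,b(\xi_d-\zeta)}{2i\zeta\,(\xi_d-\zeta-i0)}=\frac{-i\,m_j(\xi)}{|\xi|^2-1-i0},\qquad m_j(\xi)=a(\xi')\,b(\xi_d-\zeta)\,\frac{\xi_d+\zeta}{2\zeta}.
\]
Here $m_j$ is a Schwartz function that equals $\varphi_j^2$ on $\Sp$. Since $\hat\Phi_1=(|\xi|^2-1-i0)^{-1}$, we obtain $\hat r=-i(1-\sum m_j)/(|\xi|^2-1)$. The numerator vanishes on $\Sp$. Hence $\hat r$ is a smooth symbol of order $-2$, and both bounds follow.
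\end{proof}

The kernel of $A$ is $-i\kappa^{d-1}\Phi_1(\kappa(x-y))$. Let $A^{loc}$ be the operator on $L^2(\Gamma)$ with kernel $\kappa^{d-1}r(\kappa(x-y))$. For $\mu\in L^2(\Gamma)$, the same kernel extends $A^{loc}\mu$ to a function $v$ on $\R^d$. The trace inequality $\kappa\|v\|^2_{L^2(\Gamma)}\le C(\|\nabla v\|^2+\kappa^2\|v\|^2)$, its dual, and the bound on $\hat r$ show that $\|\nabla v\|+\kappa\|v\|\le C\kappa^{1/2}\|\mu\|$. With \eqref{eq:approx} this gives
\begin{equation}\label{eq:loc}
\|A^{loc}\|\le C,\qquad \|(I-\Pi)A^{loc}\|\le C(\kappa h)^{1/2}.
\end{equation}
We call a kernel \emph{short range} if it is bounded by $C_l\kappa^{d-1}(1+\kappa|x-y|)^{-l}$ for every $l$. By Schur's test, such a kernel defines an operator of norm at most $C$ on $L^2(\Gamma)$.

\subsection{Sweeps}\label{sec:sweeps}

Subdivide the cube $[-1,1)^d$ of the $j$th frame dyadically, and order the $2^d$ children of each cube lexicographically. This defines a total order $\prec_j$ of the marked points, and hence of the elements. If $x-y\in O_j$, then $y\prec_jx$. Indeed, at the first level where $x$ and $y$ lie in different cubes, each binary digit of $x$ is at least that of $y$.

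Let $G_j$ be the Galerkin matrix of the kernel $\kappa^{d-1}g_j(\kappa(x-y))$. It is Hermitian and positive semidefinite, with trace at most $C\kappa^{d-1}$. Define
\[
(A_j)_{ab}=\begin{cases}2(G_j)_{ab}&\text{if }b\prec_ja,\\ (G_j)_{aa}&\text{if }b=a,\\ 0&\text{otherwise,}\end{cases}
\]
and define $W$ by \eqref{eq:split}. By construction
\begin{equation}\label{eq:accr}
A_j+A_j^*=2G_j\ge0 ,
\end{equation}
so $I+\beta A_j$ is invertible and its inverse is a contraction.

\begin{lemma}\label{lem:W}
We have $W^*=-W$ and $\|W\|\le C$. If $R\ge1$, the part of $W$ that couples elements at distance more than $R/\kappa$ has norm at most $C_lR^{-l}$ for every $l$.
\end{lemma}

\begin{proof}
The Hermitian part of $\Pi A\Pi$ is $\sum G_j$, because $\sum g_j=\im\Phi_1$. So $W^*=-W$ by \eqref{eq:accr}. Let $\vartheta_j(x,y)$ be $1$, $1/2$ or $0$ according as the element of $y$ precedes, equals or follows that of $x$. By Lemma~\ref{lem:kernel}, $W$ is the Galerkin matrix of $A^{loc}$ plus that of the kernel
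\[
2\kappa^{d-1}\sum_j\big(\vartheta(\kappa\nu_j\cdot(x-y))-\vartheta_j(x,y)\big)\,g_j(\kappa(x-y)).
\]
Suppose that $x-y\in K_j$ and that $\kappa|x-y|$ exceeds a large constant. Then all coordinates of $x-y$ in the $j$th frame exceed $2h$, so both terms in the bracket equal one. If $x-y\in-K_j$ instead, both vanish. Outside these cones $g_j$ decreases rapidly. The kernel is thus short range, and the bounds follow from \eqref{eq:loc}, the decay of $r$ and Schur's test.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

\subsection{Preliminary Steps}

We first show that the iteration converges, for all data and all wave numbers.

\begin{theorem}\label{thm:contr}
There is a constant $C_1\ge1$ such that, with $\alpha=\delta^3/C_1$,
\[
\|I-\alpha A_\delta\|^2\le1-\delta^4/C_1,\qquad \|A_\delta^{-1}\|\le\delta^{-1},
\]
for all $\kappa\ge1$ and all meshes with $\kappa h\le1$.
\end{theorem}

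\begin{proof}
Let $\mu\in\M$, $\mu_j=(I+\beta A_j)^{-1}\mu$ and $y_j=A_j\mu_j$. Since $\mu=\mu_j+\beta y_j$, \eqref{eq:accr} gives $\re(y_j,\mu)\ge\beta\|y_j\|^2$. As $W$ is skew-Hermitian,
\[
\re(A_\delta\mu,\mu)\ge\delta\|\mu\|^2+\beta\sum_j\|y_j\|^2 .
\]
This bounds the inverse. By Lemma~\ref{lem:W} and $\beta\le\delta$,
\[
\|A_\delta\mu\|^2\le C\Big(\|\mu\|^2+\sum_j\|y_j\|^2\Big)\le C_1\beta^{-1}\re(A_\delta\mu,\mu).
\]
Hence $\|\mu-\alpha A_\delta\mu\|^2\le\|\mu\|^2-\alpha\re(A_\delta\mu,\mu)\le(1-\alpha\delta)\|\mu\|^2$.
\end{proof}

From now on we take
\begin{equation}\label{eq:par}
\alpha=\delta^3/C_1,\qquad \kappa h\le\delta^2,\qquad m\ge6C_1\delta^{-4}\log(1/\delta).
\end{equation}

To compare with the exact solution, we treat all incident directions at once. For $\psi\in L^2(\Sp)$ let
\[
T\psi=|\gamma|\int_\Sp\psi(\omega)e_\omega\,d\omega,\qquad X\psi=|\gamma|\int_\Sp\psi(\omega)\sigma_\omega\,d\omega,\qquad F=T^*X,
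\]
where $T$ and $X$ map into $L^2(\Gamma)$. Then $AX=T$ and
\[
A+A^*=2TT^*,\qquad G_j=\Pi T\varphi_j^2T^*\Pi,\qquad \|T\|_{\HS}^2\le C\kappa^{d-1}.
\]
From $\|F\psi\|^2=\re(AX\psi,X\psi)=\re(\psi,F\psi)$ we get $\|F\|\le1$. The kernel of $F$ is $\bar\gamma u^\infty$. Let $F_m$ be the operator with kernel $\bar\gamma u^\infty_m$, so that
\begin{equation}\label{eq:errHS}
\Err(\kappa)=|\gamma|^{-2}\|F-F_m\|_{\HS}^2 .
\end{equation}
By linearity, $F_m\psi=\sum_j\varphi_j^2T^*\sigma_j^m$ if the algorithm is run with $f_j=\Pi T\varphi_j^2\psi$. For these data let $\sigma$ solve \eqref{eq:reg}, and put $\sigma_j=(I+\beta A_j)^{-1}(\sigma+\beta f_j)$ and $y_j=\beta^{-1}(\sigma-\sigma_j)$. Then
\begin{equation}\label{eq:system}
y_j=A_j\sigma_j-f_j,\qquad \sigma=\sigma_j+\beta y_j,\qquad (W+\delta)\sigma+\sum_jy_j=0 .
\end{equation}
We define $F_\delta\psi=\sum_j\varphi_j^2T^*\sigma_j$.

\begin{lemma}\label{lem:energy}
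We have $\|F_\delta\|\le1$ and
\[
\delta\|\sigma\|^2+\beta\sum_j\|y_j\|^2\le\|\psi\|^2,\qquad \|F_m-F_\delta\|^2_{\HS}\le C\delta\kappa^{d-1}.
\]
\end{lemma}

\begin{proof}
Let $q^2=\sum_j\|\varphi_jT^*\sigma_j\|^2=\sum_j\re(A_j\sigma_j,\sigma_j)$. Since $\sum\varphi_j^2=1$, we have $\|F_\delta\psi\|\le q$. Test the last equation in \eqref{eq:system} with $\sigma$ and take real parts:
\[
\delta\|\sigma\|^2+\beta\sum_j\|y_j\|^2+q^2=\re\sum_j(f_j,\sigma_j)=\re(\psi,F_\delta\psi)\le\|\psi\|\,q .
\]
This proves the first two assertions. For the third, let $e=\sigma^m-\sigma$ and $e_j=\sigma_j^m-\sigma_j=(I+\beta A_j)^{-1}e$. Then
\[
\|\varphi_jT^*e_j\|^2=\re(A_je_j,e_j)=\beta^{-1}\re(e-e_j,e_j)\le\beta^{-1}\|e\|^2 .
\]
By Theorem~\ref{thm:contr} and \eqref{eq:par}, $\|e\|\le\delta^3\|\sigma\|\le\delta^2\sum_j\|f_j\|$. Hence $\|(F_m-F_\delta)\psi\|^2\le C\delta\sum_j\|T\varphi_j^2\psi\|^2$. Now sum over an orthonormal basis of $L^2(\Sp)$.
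\end{proof}

The matrices $A_j$ are not bounded uniformly in $\kappa$, but only a small fraction of their singular values is large. This is a consequence of the following classical result. Let $G$ be a trace class operator on a finite orthogonal sum of Hilbert spaces, and let $G^\triangle$ be its strictly lower block triangular part. Then, with an absolute constant,
\begin{equation}\label{eq:GK}
s_n(G^\triangle)\le C\|G\|_1/n,\qquad n\ge1 .
\end{equation}
For matrices see \cite[Theorem IV.8.2]{GK69} and \cite[Section 3]{CPSZ}. The block form follows by applying the matrix form to $G$ and to its block diagonal part, and passing to the limit.

\begin{lemma}\label{lem:outliers}
There is a closed subspace $\mathcal K\subset L^2(\Gamma)$ of codimension at most $C\delta\kappa^{d-1}$ such that, for $\varsigma\in\mathcal K$ and all $j$,
\[
\|A_j^*\Pi\varsigma\|\le C\delta^{-1}\|\varsigma\|,\qquad \|A^*(I-\Pi)\varsigma\|\le C\delta\|\varsigma\| .
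\]
\end{lemma}

\begin{proof}
Call an operator \emph{tame} if it is the sum of an operator of norm at most $C/\delta$ and one of rank at most $C\delta\kappa^{d-1}$. By \eqref{eq:GK} with $n=\lceil\delta\kappa^{d-1}\rceil$, the operator $G^\triangle$ is tame whenever $\|G\|_1\le C\kappa^{d-1}$, and so is the diagonal part of $G$. In particular $A_j$ is tame.

Next consider, for $x\in\R^d$, the smooth function
\[
v_j(x)=2\kappa^{d-1}\int_\Gamma\vartheta(\kappa\nu_j\cdot(x-y))\,g_j(\kappa(x-y))\,\mu(y)\,ds_y .
\]
We claim that the maps from $\mu$ to the traces of $v_j$ and of $\kappa^{-1}\partial_lv_j$ are tame. Cut $\Gamma$ into slabs of width $1/\kappa$ orthogonal to $\nu_j$. The functions $g_j$ and $\partial_lg_j$ decrease rapidly where $|\nu_j\cdot x|\le2$. So the term containing $\vartheta'$ is short range. For the same reason, we change the other terms only by short range kernels if we replace $\vartheta$ by the indicator that $x$ lies in a later slab than $y$. What remains has the form $G^\triangle$, where $G$ has a kernel
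\[
\kappa^{d-1}\int_\Sp f(\omega)e_\omega(x)\overline{e_\omega(y)}\,d\omega,\qquad |f|\le C .
\]
This is an integral of rank one operators, so $\|G\|_1\le C\kappa^{d-1}$, and the claim follows.

By Lemma~\ref{lem:kernel}, $A\mu=A^{loc}\mu+\sum v_j$. Using \eqref{eq:approx} and \eqref{eq:loc}, we see that $(I-\Pi)A$ is the sum of an operator of rank at most $C\delta\kappa^{d-1}$ and one of norm at most
\[
C(\kappa h)^{1/2}+C\kappa h/\delta\le C\delta .
\]
Pass to adjoints, and let $\mathcal K$ be the common kernel of the finite rank parts.
\end{proof}

We can now bound the error by a quantity that involves only the exact solution, namely
\[
D(\kappa,\delta)=\sum_n\min\{1,\delta\,s_n(X)^2\}.
\]

\begin{theorem}\label{thm:error}
Under \eqref{eq:par}, for every $\kappa\ge1$,
\[
\Err(\kappa)\le C\big(\delta+\kappa^{1-d}D(\kappa,\delta)\big).
\]
\end{theorem}

\begin{proof}
For $\psi'\in L^2(\Sp)$ let $\varsigma$ be the complex conjugate of $X\psi''$, where $\psi''(\omega)=\overline{\psi'(-\omega)}$. The map $\psi'\mapsto\varsigma$ is linear and has the same singular values as $X$. Since the kernel of $A$ is symmetric, $A^*\varsigma=T\psi'$. Therefore
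\[
(F\psi,\psi')=(X\psi,A^*\varsigma)=(T\psi,\varsigma).
\]
Put $f_j'=\Pi T\varphi_j^2\psi'$ and $y_j'=A_j^*\Pi\varsigma-f_j'$. The adjoint of \eqref{eq:split} gives
\[
W\Pi\varsigma-\sum_jy_j'=\Pi A^*(I-\Pi)\varsigma .
\]
With this and \eqref{eq:system} we compute
\begin{align*}
(F_\delta\psi,\psi')&=\sum_j(\sigma_j,f_j')=\sum_j(y_j+f_j,\Pi\varsigma)-\sum_j(\sigma-\beta y_j,y_j')\\
&=(T\psi,\Pi\varsigma)-\delta(\sigma,\varsigma)+(\sigma,A^*(I-\Pi)\varsigma)+\beta\sum_j(y_j,y_j').
\end{align*}
Let $E=(F_\delta-F)^*$. Taking the supremum over $\|\psi\|=1$ and using Lemma~\ref{lem:energy},
\[
\|E\psi'\|\le\|T^*(I-\Pi)\varsigma\|+\delta^{1/2}\|\varsigma\|+\delta^{-1/2}\|A^*(I-\Pi)\varsigma\|+\Big(\beta\sum_j\|y_j'\|^2\Big)^{1/2}.
\]
The square of the first term is $\re(A^*(I-\Pi)\varsigma,(I-\Pi)\varsigma)$. So if $\varsigma\in\mathcal K$, Lemma~\ref{lem:outliers} and $\beta=\delta^3$ give
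\begin{equation}\label{eq:good}
\|E\psi'\|^2\le C\delta\|\varsigma\|^2+C\beta\sum_j\|T\varphi_j^2\psi'\|^2 .
\end{equation}
Let $\mathcal G$ consist of those $\psi'$ for which $\varsigma\in\mathcal K$ and which are orthogonal to the singular vectors of $\psi'\mapsto\varsigma$ with $\delta s_n^2>1$. Summing \eqref{eq:good} over an orthonormal basis of $\mathcal G$ gives at most $CD(\kappa,\delta)+C\beta\kappa^{d-1}$. The complement of $\mathcal G$ has dimension at most $C\delta\kappa^{d-1}+D(\kappa,\delta)$, and $\|E\|\le2$. Hence
\[
\|E\|_{\HS}^2\le C\big(\delta\kappa^{d-1}+D(\kappa,\delta)\big).
\]
The theorem follows from Lemma~\ref{lem:energy} and \eqref{eq:errHS}.
\end{proof}

\subsection{Convergence}

It remains to estimate $D$. Let $H$ be the nonnegative Dirichlet Laplacian on $\Oe$, let $R(\lambda)=(H-\lambda)^{-1}$, and put $B=B_3\cap\Oe$. The quantity
\[
\NN(\kappa,\delta)=\kappa^2\delta^2\,\|1_BR(\kappa^2+i\kappa\delta)\|_{\HS}^2,\qquad 0<\delta\le1,
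\]
counts the states in $B$ whose wave number is within about $\delta$ of $\kappa$.

We use the Rellich--Ne\v cas inequality. For $v$ in the domain of $H$, the derivative $\partial_nv$ belongs to $L^2(\Gamma)$ and
\begin{equation}\label{eq:rellich}
\|\partial_nv\|^2\le C\big(\|(H-\kappa^2)v\|\,\|\nabla v\|+\|\nabla v\|^2+\kappa^2\|v\|^2\big).
\end{equation}
This is Rellich's identity for $\Delta+\kappa^2$ with the multiplier $Z\cdot\nabla\bar v$, where $Z$ is a smooth, compactly supported field with $Z\cdot n\ge c>0$. For its validity on Lipschitz domains see \cite[Theorem 4.24]{M00} and \cite{S14}.

\begin{lemma}\label{lem:count}
We have $\|\sigma_\omega\|\le C\|u_\omega\|_{L^2(B)}$ and $D(\kappa,\delta)\le C\NN(\kappa,\delta)$.
\end{lemma}

\begin{proof}
Let $u=|\gamma|\int\psi(\omega)u_\omega\,d\omega$ and $U\psi=u|_B$. For a smooth real cutoff $\chi$, integration by parts gives
\begin{equation}\label{eq:cacc}
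\|\nabla(\chi u)\|^2=\kappa^2\|\chi u\|^2+\|u\nabla\chi\|^2 .
\end{equation}
So the norm of $\nabla u$ on $B_2\cap\Oe$ is at most $C\kappa\|U\psi\|$. Applying \eqref{eq:rellich} to a cutoff of $u$, we get $\|X\psi\|\le C\|U\psi\|$. The same argument applies to $u_\omega$ and proves the first assertion.

Let $w=e^{-\delta\ell(x)}$, where $\ell\ge0$ is smooth, vanishes on $B_3$ and equals $|x|$ outside $B_4$. We claim that
\begin{equation}\label{eq:weight}
\|wu\|^2\le C\big(\|U\psi\|^2+\delta^{-1}\|\psi\|^2\big).
\end{equation}
The incident part $u^i$ of $u$ satisfies the bound of Agmon and H\"ormander \cite{AH76},
\[
\|u^i\|^2_{L^2(B_\rho)}+\kappa^{-2}\|\nabla u^i\|^2_{L^2(B_\rho)}\le C\rho\|\psi\|^2\qquad(\rho>0),
\]
so $\|wu^i\|^2\le C\delta^{-1}\|\psi\|^2$. The far field of $u^s=u-u^i$ has norm $\|F\psi\|\le\|\psi\|$. To estimate $u^s$ we use the identity of Morawetz and Ludwig \cite{ML68}. For $\rho\ge1$ define the elements $y=\rho^{(d-1)/2}u^s(\rho\,\cdot)$ and $q=y'-i\kappa y$ of $L^2(\Sp)$. Then $y''+\kappa^2y=\rho^{-2}Ly$, where $L=-\Delta_\Sp+(d-1)(d-3)/4\ge-1/4$, and consequently
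\[
\frac{d}{d\rho}\big(\rho\|q\|^2-\rho^{-1}(Ly,y)\big)=\|q\|^2+\rho^{-2}(Ly,y).
\]
The bracket on the left tends to zero at infinity. Conservation of flux reads $\im(y',y)=\kappa\|F\psi\|^2$, and it implies
\begin{equation}\label{eq:flux}
\|y\|^2\le2\|\psi\|^2+\kappa^{-2}\|q\|^2 .
\end{equation}
Integrate the identity over $\rho>\rho_0$, and absorb the negative part of $L$ by \eqref{eq:flux}. Averaging over $\rho_0\in[1,2]$ gives
\[
\int_2^\infty\|q\|^2d\rho\le C\|\nabla u^s\|^2_{L^2(B_2\setminus B_1)}+C\|\psi\|^2\le C\kappa^2\big(\|U\psi\|^2+\|\psi\|^2\big).
\]
Together with \eqref{eq:flux}, this proves \eqref{eq:weight}.

Now $|\nabla w|+|\Delta w|\le C\delta w$, and \eqref{eq:cacc} extends to $\chi=w$. Hence $wu$ is in the domain of $H$ and
\[
\|(H-\kappa^2-i\kappa\delta)(wu)\|\le C\kappa\delta\,\|(U^*U+\delta^{-1})^{1/2}\psi\| .
\]
Since $w=1$ on $B$, the operator $U(U^*U+\delta^{-1})^{-1/2}$ is the product of $1_BR(\kappa^2+i\kappa\delta)$ and an operator of norm at most $C\kappa\delta$. Therefore
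\[
\sum_n\frac{s_n(U)^2}{s_n(U)^2+\delta^{-1}}\le C\NN(\kappa,\delta).
\]
The lemma follows because $s_n(X)\le Cs_n(U)$.
\end{proof}

\begin{lemma}\label{lem:dos}
For every measurable $E\subset B$,
\[
\kappa^2\|1_ER(\kappa^2+i\kappa)\|^2_{\HS}\le C|E|^{1/d}\kappa^{d-1}.
\]
Moreover, $\int_K^{K+1}\NN(\kappa,\delta)\,d\kappa\le C\delta K^{d-1}$ for all $K\ge1$.
\end{lemma}

\begin{proof}
Let $z^2=\kappa^2+i\kappa$ with $\im z>0$, and let $v=R(z^2)f$. By the spectral theorem, $\kappa\|v\|$, $\|\nabla v\|$ and $\|(H-\kappa^2)v\|$ are at most $C\|f\|$. So \eqref{eq:rellich} gives $\|\partial_nv\|\le C\|f\|$. Green's formula reads
\[
v(x)=\int_{\Oe}\Phi_z(x-y)f(y)\,dy-\int_\Gamma\Phi_z(x-y)\partial_nv(y)\,ds_y .
\]
Since $\im z\ge c>0$, we have $|\Phi_z(x)|^2\le C\kappa^{d-3}|x|^{1-d}e^{-2c|x|}$. The squared Hilbert--Schmidt norm of the first integral operator, as a map into $L^2(E)$, is thus at most $C\kappa^{d-3}|E|$. That of the second is at most $C\kappa^{d-3}|E|^{1/d}$, because $\int_E|x-y|^{1-d}dx\le C|E|^{1/d}$. This proves the first bound, and in particular $\NN(K,1)\le CK^{d-1}$.

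By the spectral theorem there is a positive measure $\mu$ with
\[
\NN(\kappa,\delta)=\int\frac{\kappa^2\delta^2}{(t-\kappa^2)^2+\kappa^2\delta^2}\,d\mu(t).
\]
Integrate the integrand over $\kappa\in[K,K+1]$. For $|t-K^2|\le6K$ the result is at most $C\delta$. For the other $t$ we have $|t-\kappa^2|\ge|t-K^2|/2$, and the result is at most $C\delta^2K^2/(t-K^2)^2$. In both cases it is bounded by $C\delta$ times the integrand of $\NN(K,1)$.
\end{proof}

This brings us to the main result.

\begin{theorem}\label{thm:main}
Let Algorithm~\ref{alg:1} be run with the parameters \eqref{eq:par}.
\begin{enumerate}
\item[(i)] For every Lipschitz obstacle and every $K\ge1$,
\[
\int_K^{K+1}\Err(\kappa)\,d\kappa\le C\delta .
\]
\item[(ii)] If $\Omega$ is star-shaped, then $\Err(\kappa)\le C\delta$ for every $\kappa\ge1$.
\end{enumerate}
The constant depends only on $d$ and the Lipschitz character of $\Gamma$.
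\end{theorem}

\begin{proof}
Theorem~\ref{thm:error} and Lemma~\ref{lem:count} give $\Err(\kappa)\le C(\delta+\kappa^{1-d}\NN(\kappa,\delta))$. The right hand side does not depend on the mesh, and (i) follows from Lemma~\ref{lem:dos}. We also have $D\le\delta\|X\|^2_{\HS}$, so that
\begin{equation}\label{eq:simple}
\kappa^{1-d}D(\kappa,\delta)\le C\delta\int_\Sp\|u_\omega\|^2_{L^2(B)}\,d\omega .
\end{equation}
For a star-shaped obstacle the outgoing resolvent satisfies $\|1_BR(\kappa^2+i0)1_B\|\le C/\kappa$ by \cite{CM08}. Let $\chi$ be a cutoff that equals one on $B_1$ and is supported in $B_2$. Then $u_\omega-(1-\chi)e_\omega$ is outgoing, vanishes on $\Gamma$, and has a source of norm at most $C\kappa$ supported in $B$. Hence $\|u_\omega\|_{L^2(B)}\le C$, which proves (ii).
\end{proof}

\section{Performance of the Algorithm}\label{sec:perf}

\subsection{Polygons and polyhedra}

Suppose now that $\Gamma$ is a finite union of segments or of flat polygons, which we call faces. Such an obstacle may trap rays, but the average over $\kappa$ can still be dropped. The next lemma is a form of the wave trace argument of \cite{DG75}. It is elementary here because the faces are flat.

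\begin{lemma}\label{lem:poly}
For each fixed $\delta\in(0,1]$, $\ \limsup_{\kappa\to\infty}\kappa^{1-d}\NN(\kappa,\delta)\le C\delta$.
\end{lemma}

\begin{proof}
Write $\lambda=\kappa^2+i\kappa\delta$ and $R=R(\lambda)$. Let $\chi$ be real and smooth, with compact support in a ball $B'\subset\Oe$. We shall prove that
\begin{equation}\label{eq:limit}
\lim_{\kappa\to\infty}\kappa^{3-d}\delta^2\|\chi R\|_{\HS}^2=\tfrac14(2\pi)^{1-d}|\Sp|\,\delta\,\|\chi\|^2 .
\end{equation}
This implies the lemma. Indeed, we can choose finitely many such functions with $\sum\chi_l^2\le1_B$, with equality outside a set $E\subset B$ of arbitrarily small measure. By the spectral theorem $\delta\|1_ER\|_{\HS}\le\|1_ER(\kappa^2+i\kappa)\|_{\HS}$, and Lemma~\ref{lem:dos} bounds this remainder.

Let $f_\xi=\chi e^{i\xi\cdot x}$ and $\xi=(\kappa+p)\omega$. By Plancherel's theorem,
\begin{equation}\label{eq:planch}
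\kappa^{3-d}\delta^2\|\chi R\|^2_{\HS}=(2\pi)^{-d}\int_{-\kappa}^\infty(1+p/\kappa)^{d-1}\int_\Sp\kappa^2\delta^2\|Rf_\xi\|^2\,d\omega\,dp .
\end{equation}
We have
\[
(H-\lambda)f_\xi=(|\xi|^2-\lambda)f_\xi-2\operatorname{div}(e^{i\xi\cdot x}\nabla\chi)+e^{i\xi\cdot x}\Delta\chi,
\]
and $R$ and $R\operatorname{div}$ have norm at most $C/\delta$. So $\|Rf_\xi\|\le C_{\chi,\delta}/\big||\xi|^2-\lambda\big|$. As $d\le3$, the integrand in \eqref{eq:planch} is at most $C_{\chi,\delta}/(1+p^2)$, and we may take the limit for fixed $p$. With $P=(H-\kappa^2)/(2\kappa)$, the spectral theorem gives
\[
\kappa^2\delta^2\|Rf_\xi\|^2=\frac\delta4\int_\R e^{-\delta|t|/2}(e^{-itP}f_\xi,f_\xi)\,dt .
\]
By dominated convergence and Fourier inversion, \eqref{eq:limit} follows once we show that, for fixed $p$ and $t$,
\begin{equation}\label{eq:wkb}
\int_\Sp\big(e^{-itP}(a(\cdot,\omega)e^{i\xi\cdot x}),f_\xi\big)\,d\omega\ \longrightarrow\ e^{-itp}\int_\Sp\int a(y,\omega)\chi(y+t\omega)\,dy\,d\omega
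\end{equation}
when $a(y,\omega)=\chi(y)$. By conjugation it is enough to treat $t>0$.

We prove \eqref{eq:wkb} for all $a\in L^2(B'\times\Sp)$. Call $(y,\omega)$ regular if the billiard trajectory of length $t$ issuing from it ends off $\Gamma$ and has finitely many reflections, all transversal and at interior points of faces. The regular points form an open set of full measure \cite[Chapter 6]{CFS82}. Both sides of \eqref{eq:wkb} are bounded functionals of $a$, uniformly in $\kappa$. So we may assume that $a$ is smooth and supported in a small neighborhood of one regular point.

Let $S_1,\dots,S_l$ be the reflections in the faces met by that trajectory, in order. Put $\Psi_0=I$ and $\Psi_k=S_1\circ\dots\circ S_k$. The function
\[
v(\tau,y)=a(y-\tau\omega,\omega)\,e^{i\xi\cdot y-i\tau p}
\]
solves $i\partial_\tau v=(-\Delta-\kappa^2)v/(2\kappa)$ up to $O(1/\kappa)$ in $L^2$. We fold it into $\Oe$. Between the $k$th reflection and the next we take $(-1)^kv(\tau,\Psi_kx)$. For times near the $k$th reflection we take
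\[
(-1)^{k-1}\big(v(\tau,\Psi_{k-1}x)-v(\tau,\Psi_kx)\big)
\]
on the exterior side of the face. If the support of $a$ is small, these formulas match and define a function in the domain of $H$. By Duhamel's formula, the left hand side of \eqref{eq:wkb} is therefore
\[
(-1)^le^{-itp}\int\int_\Sp a(\Psi_lx-t\omega,\omega)\,\chi(x)\,e^{i(\kappa+p)\omega\cdot(\Psi_lx-x)}\,d\omega\,dx+O(1/\kappa).
\]
For $l=0$ this is \eqref{eq:wkb}. Let $l\ge1$. On the support of the integrand, $x$ is the end point of a broken path of length $t$ that starts at $\Psi_lx-t\omega$. These two points are less than $t$ apart, so $\Psi_lx\ne x$. The integral over $\omega$ then tends to zero by the Riemann--Lebesgue lemma. The right hand side of \eqref{eq:wkb} vanishes as well, since a segment with both ends in $B'$ does not meet $\Gamma$.
\end{proof}

\begin{theorem}\label{thm:poly}
Let $\Omega$ be a Lipschitz polygon or polyhedron, and let $\eta>0$. There is a $\delta_0>0$, depending on $\Omega$ and $\eta$, such that for $\delta\le\delta_0$ and the parameters \eqref{eq:par},
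\[
\Err(\kappa)\le\eta\qquad\text{for every }\kappa\ge1 .
\]
Moreover, $\limsup_{\kappa\to\infty}\Err(\kappa)\le C\delta$ for every $\delta\le1/2$.
\end{theorem}

\begin{proof}
The second assertion follows from Theorem~\ref{thm:error} and Lemmas~\ref{lem:count} and~\ref{lem:poly}. For the first, let $\eta'>0$. The same lemmas give $\delta_1$ and $\kappa_1$ with $\kappa^{1-d}D(\kappa,\delta_1)\le\eta'$ for $\kappa\ge\kappa_1$. Since $D$ increases with $\delta$, this bound persists for $\delta\le\delta_1$. The exterior problem depends continuously on $\kappa$, so $\|u_\omega\|_{L^2(B)}$ is bounded for $1\le\kappa\le\kappa_1$. By \eqref{eq:simple}, the bound holds on this interval too once $\delta$ is small. Now apply Theorem~\ref{thm:error} with $\eta'$ and $\delta$ small.
\end{proof}

\subsection{Effect of frequency on the cost}

We return to a general Lipschitz obstacle. With dense matrices, one step costs a fixed number of matrix--vector products. The ordering of Section~\ref{sec:sweeps} was chosen so that the sweeps can also be accelerated. We leave quadrature out of the count: an integral of one of our explicit kernels over an element, a pair of elements or a cell of the sphere is regarded as one operation.

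\begin{theorem}\label{thm:cost}
Fix $\delta$, $m$ and $s>0$. Suppose that $\delta^2/2\le\kappa h\le\delta^2$ and that each ball of radius $h$ contains a bounded number of marked points. Then, for any $\omega$, the values of $u^\infty_m(\cdot,\omega)$ in $O(\kappa^{d-1})$ given directions can be computed with error at most $\delta$ in $O(\kappa^{d-1+s})$ operations. The implied constant does not depend on $\kappa$.
\end{theorem}

\begin{proof}
For bounded $\kappa$ we use dense matrices, so let $\kappa$ be large. The number of steps is fixed and $\|(I+\beta A_j)^{-1}\|\le1$. It therefore suffices to replace $W$, $A_j$ and the final Fourier sums by approximations with error $O(\kappa^{-l})$, for a fixed large $l$. By Lemma~\ref{lem:W}, we may drop the entries of $W$ that couple elements more than $\kappa^{-1+s/d}$ apart. This leaves $O(\kappa^{d-1+s})$ entries.

We solve with $I+\beta A_j$ by recursion over the dyadic cubes of the $j$th frame. In each cube we visit the children in order. We solve in one child and then subtract its contribution from the later children. Cubes of side about $1/\kappa$ contain a bounded number of elements and are treated directly. At most $C\ell^{1-d}$ cubes of side $\ell$ meet $\Gamma$. So it is enough to apply the block of $G_j$ between two sibling cubes of side $\ell\ge1/\kappa$ in $(\kappa\ell)^{d-1}(\log\kappa)^{O(1)}$ operations.

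This is done by the butterfly algorithm \cite{MB96,Y09}, which we recall. For a cube $Q$ of side $\rho$ and center $y_Q$, let
\[
\mu_Q(\xi)=\int e^{-i\xi\cdot(y-y_Q)}\mu(y)\,ds_y ,
\]
the integral being taken over the elements marked in $Q$. On each dyadic frequency cube of side about $1/\rho$ that meets $|\xi|=\kappa$, store the values of $\mu_Q$ at tensor Chebyshev points of degree $q$. The interpolation error is at most $(C/q)^q\|\mu\|_{L^1}$. For $\rho\approx1/\kappa$ these values are computed directly. The function of a parent cube is a sum of those of its children, multiplied by known phases. So the values at the next level are obtained by interpolation, in $q^{O(1)}$ operations for each pair of a space cube and a frequency cube. Within a cube of side $\ell$ there are at most
\[
C(\ell/\rho)^{d-1}(\kappa\rho)^{d-1}=C(\kappa\ell)^{d-1}
\]
such pairs on each of the $O(\log\kappa)$ levels. Each level multiplies the accumulated error by at most $(C\log q)^d$. Thus $q=O(\log\kappa)$ gives any prescribed algebraic accuracy.

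Since $G_j=\Pi T\varphi_j^2T^*\Pi$, the required block is the product of three maps. The first is this transform for the source cube. The second is a block diagonal matrix of integrals over cells of the sphere, with weight $\varphi_j^2$ and the phase difference of the two centers. The third is the adjoint transform for the target cube. One more transform for each $j$, with $\ell\approx1$, evaluates the far field.
\end{proof}

By Chebyshev's inequality, the theorems combine as follows. Given a Lipschitz obstacle and $\eta>0$, a fixed number of points per wavelength and a fixed number of sweeps give the far field pattern to within $\eta$ in $L^2(\Sp)$, for all but a fraction $\eta$ of the pairs $(\kappa,\omega)$ in each unit interval of wave numbers $\kappa\ge1$. For star-shaped obstacles, polygons and polyhedra, the same holds for all but a fraction $\eta$ of the directions at every $\kappa\ge1$. In each case the work is $O(\kappa^{d-1+s})$, and no coarse problem has to be solved.

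\end{document}
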